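\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[ruled]{algorithm2e}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bj}{\mathbf{j}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bZ}{\mathbf{Z}}
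\newcommand{\Sig}{\bm{\Sigma}}\newcommand{\bmu}{\bm{\mu}}\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}\newcommand{\eps}{\varepsilon}
\newcommand{\normal}{\mathcal{N}}\newcommand{\obs}{\mathcal{I}}\newcommand{\order}{\mathcal{O}}
\DeclareMathOperator{\var}{Var}\DeclareMathOperator{\tr}{tr}

\title{Embedding Gaussian fields in shallow trees, with applications to near-optimal spatio-temporal filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Vecchia approximations keep their sparsity exactly when data are assimilated, but they create artifacts along partition boundaries. We determine the price of this structure. We require error variances that are never understated and are within a factor $1+\eps$ of optimal, for every linear functional, observation pattern, and noise level. For a Mat\'ern-type field of smoothness $\nu$ on $n$ grid points in dimension $d\ge2$, the smallest possible conditioning-set size is, up to logarithmic factors, $n^{1-1/d}$ for a fixed partition. It is $n^{(1-1/d)(1-1/(2\nu))_+}$ for a random partition, when efficiency is measured on average. Thus, randomization gives polylogarithmic size exactly for fields no smoother than the exponential model. If the regions may overlap, then $(1+\eps)n$ copies of the sites and a size of $\order(\log^{d+1}n)$ suffice for every $\nu$. This yields a filter that is within a factor $1+\eps$ of the Kalman filter at all times and resolutions, for stable advection and diffusion by smooth time-dependent flows.
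\end{abstract}

\section{Introduction}

Exact kriging and Kalman filtering take $\order(n^3)$ operations for a field on $n$ sites, which is too slow for many environmental data sets. One of the oldest remedies is to split the domain recursively and to let different regions communicate only through a few variables attached to their common ancestors \citep[e.g.,][]{Chou1994,Huang2002,Katzfuss2017,Chen2023}. \citet{JK2022} formulated this idea as the hierarchical Vecchia (HV) approximation. They showed that its covariance and precision matrices both have sparse Cholesky factors, and that conditioning on data causes no fill-in. They used these facts to build scalable filters, but left formal error bounds open and pointed to edge effects as a weakness.

Approximations with guarantees have taken other forms. \citet{SSO2021} and \citet{SKO2021} prove exponential accuracy of sparse factors for Green's functions of elliptic operators, and \citet{Harbrecht2021} compress pseudo-differential covariances in wavelet bases. These sparsity patterns are not exactly preserved by conditioning. The recent filter of \citet{Nag2026} removes the edge effects by giving up exact preservation. \citet{Pfortner2024} obtain conservative filtering variances from truncated iterative solvers, and \citet{Cheng2026} prove time-uniform bounds for localized ensemble filters with weakly interacting dynamics.

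Two repairs that keep the tree have long been in use: combining shifted partitions \citep[e.g.,][]{Tzeng2005}, and letting regions overlap \citep{Irving1997}. To our knowledge, it was not known for either repair how large the conditioning sets must be to attain a given accuracy.

Here, we answer this question for a strong notion of accuracy, which compares the entire error covariance matrix with that of the exact posterior, whatever is observed. For fixed $\eps$ and a grid of $n$ sites in dimension $d\ge2$, the results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Partition & Conditioning-set size & Status\\
\hline
fixed, disjoint & $n^{1-1/d}$ & sharp up to logarithms\\
random, disjoint & $n^{(1-1/d)(1-1/(2\nu))_+}$ & sharp up to logarithms\\
overlapping & $\log^{d+1}n$ & sufficient for every $\nu$\\
\hline
\end{tabular}
\end{center}
The last line shows that exact preservation of sparsity is compatible with near-optimal inference. It holds for nonstationary and multivariate fields. This allows us to follow a moving fluid and to obtain a time-uniform guarantee for filtering, with no restriction on how many grid cells the fluid crosses in one step.

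Several ingredients are borrowed. Duplicating sites, inflating the noise of the duplicated data, and averaging the results is the scheme of \citet{Irving1997}. Bounding a covariance by weighted independent copies is the idea of covariance intersection \citep{Julier1997}. Our notion of stretch is modeled on embeddings of metrics into random trees \citep{Bartal1996,Arora1998} and on their one-to-many version \citep{Filtser2021}. A related limit on the smoothness that random partitions can exploit is known in regression \citep{Mourtada2020}.

In Section \ref{sec:embed}, we reduce the accuracy of inference to two inequalities for the prior. Section \ref{sec:overlap} constructs the overlapping approximation, and Section \ref{sec:disjoint} gives the sharp rates for disjoint partitions. Sections \ref{sec:laplace} and \ref{sec:filter} treat non-Gaussian data and filtering, and Section \ref{sec:concl} concludes. Appendix \ref{app:tools} collects analytic tools, and Appendix \ref{app:proofs} contains all proofs.

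\section{Tree models and embeddings}\label{sec:embed}

Suppose that $\bx\sim\normal_n(\mathbf 0,\Sig)$ is observed through
\[
y_i\,|\,\bx\stackrel{ind}{\sim}\normal(x_i,\tau_i^2),\qquad i\in\obs\subset\{1,\dots,n\}.
\]
We call the set $\obs$ together with the variances $\tau_i^2>0$ the \emph{design}. Let $\bP=\var(\bx\,|\,\by)$, and let $\preceq$ denote the positive-semidefinite order.

A \emph{tree model} is a centered, nondegenerate Gaussian vector whose entries are the vertices of a rooted forest, and whose density is the product of the conditional densities of the entries given their ancestors. Its \emph{depth} $N$ is the largest number of ancestors of an entry. This is the HV form with conditioning sets of size at most $N$, and we allow some entries to be latent. By \citet[][Props.~1, 2, 4]{JK2022}, the Cholesky factor of the covariance has at most $N+1$ nonzeros per row, and its pattern is unchanged by conditioning on independent noisy observations of entries. For a model with $n'$ entries, the posterior mean and factor take $\order(n'N^2)$ operations.

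\begin{definition}
An \emph{embedding} of $\Sig$ is a tree model in which each site $i$ has one or more designated \emph{copies} $x^\sharp_{ib}$, with weights $\omega_{ib}>0$ such that $\sum_b\omega_{ib}=1$. Let $\Sig^\sharp$ be the covariance matrix of the copies. Define $\bJ$ and $\bW$ by $(\bJ\bx)_{ib}=x_i$ and $(\bW\bx^\sharp)_i=\sum_b\omega_{ib}x^\sharp_{ib}$. The embedding may be drawn at random, independently of $(\bx,\by)$. It has \emph{stretch} $\alpha$ if
\begin{equation}\label{eq:stretch}
\Sig^\sharp\succeq\bJ\Sig\bJ^\top\ \text{ almost surely},\qquad \E\big(\bW\Sig^\sharp\bW^\top\big)\preceq\alpha\Sig .
\end{equation}
It is \emph{disjoint} if each site has a single copy.
\end{definition}

\begin{algorithm}[ht]
\caption{Posterior inference using an embedding}\label{alg:post}
1. Give each copy $(i,b)$ with $i\in\obs$ the datum $y_i$, with noise variance $\tau_i^2/\omega_{ib}$.\\
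2. Compute the exact posterior mean and Cholesky factor in the tree model. Let $\bmu^\sharp$ and $\bL^\sharp$ be their rows corresponding to the copies.\\
3. Return $\hat\bmu=\bW\bmu^\sharp$ and the sparse factor $\hat\bL=\bW\bL^\sharp$ of $\hat\bP=\hat\bL\hat\bL^\top$.
\end{algorithm}

\begin{proposition}\label{prop:eff}
Apply Algorithm \ref{alg:post} with an embedding of stretch $\alpha$. Let $\bC$ be the true covariance matrix of the error $\bx-\hat\bmu$, given the embedding. Then, for every design,
\begin{equation}\label{eq:eff}
\bP\preceq\bC\preceq\hat\bP,\qquad \E\hat\bP\preceq\alpha\bP .
\end{equation}
\end{proposition}

Thus, point values, regional averages, and contrasts across boundaries are all predicted within a factor $\alpha$ of the optimal mean squared error, and their reported variances are never too small. For disjoint embeddings, \eqref{eq:stretch} is also necessary, because it is \eqref{eq:eff} for the empty design.

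\section{Overlapping HV approximation for large spatial data}\label{sec:overlap}

\subsection{Regular fields}

Fix $\nu>0$, and set $\sigma=\nu+d/2$. Write $H^\sigma$ for the Sobolev space of $\R^p$-valued functions on $\R^d$. A pseudo-differential operator of order $o$ is one whose symbol satisfies
\[
|\partial_\bs^\beta\partial_\xi^{\beta'}a(\bs,\xi)|\le C_{\beta\beta'}(1+|\xi|)^{o-|\beta'|}\qquad\text{for all }\beta,\beta'.
\]
We call an $\R^p$-valued field \emph{regular} if it is obtained by applying to Gaussian white noise a real $p\times p$ pseudo-differential operator $A$ of order $-\sigma$ that is invertible from $L^2$ to $H^\sigma$. The Mat\'ern field of smoothness $\nu$ is the case $p=1$ and $a\propto(\varkappa^2+|\xi|^2)^{-\sigma/2}$. Constants $c,C>0$ may change from line to line. They depend only on $d$, $p$, $\nu$, $\|A^{-1}\|$, and finitely many $C_{\beta\beta'}$.

A site $i$ consists of a location $\bs_i\in[0,1]^d$ and one of the $p$ components. We assume only that sites of the same component are at least $h\in(0,1]$ apart. For a function $g$, we write $g(i)$ for its value at site $i$, and use boldface for the vector of these values.

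Let $\{\psi_\lambda\}$ be the real orthonormal Meyer wavelet basis of $L^2(\R^d;\R^p)$ \citep{Meyer1992}. Each index $\lambda$ has a scale $k=k_\lambda\ge0$ and a center $\bs_\lambda\in2^{-k}\mathbb Z^d$, and at most $2^dp$ indices share both. For a parameter $r\ge2$, let $B_\lambda$ be the closed ball around $\bs_\lambda$ of radius $\rho_\lambda=r2^{-k}$. Define
\[
\varphi_\lambda(\bs)=\Theta\big((\bs-\bs_\lambda)/\rho_\lambda\big)\,(A\psi_\lambda)(\bs),
\]
where $\Theta$ is smooth, is supported in the unit ball, and equals one on the ball of radius $1/2$. Let $M$ be the least integer with $2^M\ge3r^{1+1/\nu}/h$. Let $\Lambda$ be the finite set of $\lambda$ for which $k_\lambda\le M$ and $B_\lambda$ contains a site.

\begin{proposition}\label{prop:basis}
Let $\gamma=h^{2\nu}/r$ and $\Sig_0=\sum_{\lambda\in\Lambda}\bphi_\lambda\bphi_\lambda^\top+\gamma\bI$. Then
\[
(1-C/r)\Sig\preceq\Sig_0\preceq(1+C/r)\Sig .
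\]
\end{proposition}

\subsection{The approximation}

Given $\eps\in(0,1)$, let $\theta=\eps/(4dM)$. Choose a smooth $\chi\ge0$ that is supported in $[-\theta,1+\theta]^d$, with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)=1$ and $|\partial^\beta\chi|\le C_\beta\theta^{-|\beta|}$. Draw $U_1,\dots,U_M$ independently and uniformly from $[0,1]^d$, and set $\chi_{l,j}(\bs)=\chi(2^l\bs-j-U_l)$.

A node at level $m\le M$ is a sequence $\bj=(j_1,\dots,j_m)$. Its ancestors are its initial segments $\bj|l$, and its weight function is
\[
\omega_\bj=\textstyle\prod_{l=1}^m\chi_{l,j_l}.
\]
The root has weight one, and the weights of the children of a node sum to the weight of the node. Site $i$ has one copy, of weight $\omega_\bb(\bs_i)$, for each node $\bb$ at level $M$ with $\omega_\bb(\bs_i)>0$.

Let $k_0$ be the least integer with $2^{k_0}\ge r^3/\theta$. We place basis function $\lambda$ at level $m_\lambda=\max(k_\lambda-k_0,0)$, where the weights barely vary over its support. For a node $\bj$ at this level, define
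\begin{equation}\label{eq:pi}
\pi_{\lambda\bj}=\prod_{l=1}^{m_\lambda}\Big(\chi_{l,j_l}(\bs_\lambda)+C_0\,\frac{2^l\rho_\lambda}{\theta}\,1\{\chi_{l,j_l}\not\equiv0\text{ on }B_\lambda\}\Big),
\end{equation}
with a constant $C_0$ fixed in the proof. This is slightly larger than $\omega_\bj(\bs_\lambda)$. Whenever $\pi_{\lambda\bj}>0$, node $\bj$ receives its own coefficient $z_{\lambda\bj}\sim\normal(0,1/\pi_{\lambda\bj})$. The copies are
\begin{equation}\label{eq:model}
x^\sharp_{i\bb}=\sum_{\lambda\in\Lambda:\ \bs_i\in B_\lambda}\varphi_\lambda(i)\,z_{\lambda,\bb|m_\lambda}+e_{i\bb},\qquad e_{i\bb}\sim\normal\big(0,\gamma/\omega_\bb(\bs_i)\big),
\end{equation}
where all $z$'s and $e$'s are independent. Arranging the coefficients of each node in a chain and attaching the copies as leaves gives a tree model. Coefficients with no copy below them can be discarded.

\subsection{Accuracy and cost}

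\begin{theorem}\label{thm:overlap}
Let the field be regular, and take $r=C_1/\eps$ for a large constant $C_1$. Multiply the covariance of \eqref{eq:model} by a suitable factor $1+C/r$. For every value of the shifts $U_l$, the result is an embedding of stretch $1+\eps$ and depth
\[
N\le C\eps^{-4d}M^{d+1},\qquad\text{where } M\le C\log\big(2/(\eps h)\big).
\]
The expected number of copies of each site is at most $1+\eps$.
\end{theorem}

Some choice of shifts therefore gives at most $(1+\eps)n$ copies, and a random choice gives at most $4n$ with probability at least $1/2$. With such shifts fixed, Proposition \ref{prop:eff} gives
\[
\bP\preceq\bC\preceq\hat\bP\preceq(1+\eps)\bP\qquad\text{for every design.}
\]
The model has $\order(nN)$ entries. Hence, Algorithm \ref{alg:post} takes $\order(nN^3)$ operations and $\order(nN)$ evaluations of basis functions, and $\hat\bL$ has $\order(nN)$ nonzeros.

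\section{Sharp rates for disjoint partitions}\label{sec:disjoint}

Without overlap, the approximating field jumps across region boundaries. After averaging over shifts and rotations, jumps contribute a spectral tail of order $|\xi|^{-d-1}$, a fact known in scattering theory as Porod's law. The Mat\'ern tail is $|\xi|^{-d-2\nu}$, which suggests a threshold at $\nu=1/2$. The next result confirms this for all tree models.

\begin{theorem}\label{thm:disjoint}
Let the field be regular, let $d\ge2$, and set $\zeta=\max\{0,1-1/(2\nu)\}$.
\begin{enumerate}
\item For each $\eps\in(0,1)$, there is a random disjoint embedding of stretch $1+\eps$ and depth at most $C\eps^{-C}M^dh^{-(d-1)\zeta}$, where $M\le C\log(2/(\eps h))$. There is a nonrandom one of depth at most $C\eps^{-C}Mh^{-(d-1)}$.
\item Let $p=1$, and let the sites be the grid $\{h,2h,\dots,1\}^d$. Every random disjoint embedding of depth at most $N$, with $N\ge1$, has stretch
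\[
\alpha\ge c\,h^{1-2\nu}N^{-2\nu/(d-1)}.
\]
Every nonrandom one has stretch $\alpha\ge c\,h^{-2\nu}N^{-2\nu/(d-1)}$.
\end{enumerate}
\end{theorem}

Setting $n=h^{-d}$ gives the first two lines of the table in the introduction. Part 2 allows any tree, any latent variables, and any conditional distributions. After rescaling, it also applies to the original HV covariance: if $N$ is polylogarithmic, then the ratio of approximate to true variance ranges over a power of $n$ as the linear functional varies.

In the plane, a fixed partition needs a depth of about $n^{1/2}$. A random partition needs only polylogarithmic depth for the exponential covariance, but about $n^{1/3}$ for $\nu=3/2$. These are the covariances of the simulations and of the satellite analysis in \citet{JK2022}, respectively.

\section{Extension to non-Gaussian data}\label{sec:laplace}

Suppose that the likelihoods $g_i(y_i|x_i)$ are positive and log-concave in $x_i$. Give copy $(i,b)$ the likelihood $g_i^{\omega_{ib}}$. The Hessian of the log posterior in the tree model then differs from that of the log prior by a diagonal matrix, so Newton iterations keep the HV pattern. Write $\|\bx\|_{\Sig}^2=\bx^\top\Sig^{-1}\bx$.

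\begin{proposition}\label{prop:mode}
Let $\bx^*$ be the exact posterior mode. For a nonrandom embedding of stretch $\alpha$, let $\bx^\sharp$ be the posterior mode of the copies, and let $\hat\bx=\bW\bx^\sharp$. Then
\[
\|\hat\bx-\bx^*\|_{\Sig}^2\le(1-1/\alpha)\|\hat\bx\|_{\Sig}^2 .
\]
\end{proposition}

\section{Fast filters for spatio-temporal models}\label{sec:filter}

Let $w_0,w_1,\dots$ be independent copies of a scalar regular field with covariance $Q$. Consider the state-space model
\begin{equation}\label{eq:ssm}
x_0=w_0,\qquad x_t=D_t(x_{t-1}\circ\Phi_t)+w_t,\quad t\ge1 .
\end{equation}
At each time, an arbitrary subset of $n$ fixed, $h$-separated locations in $[0,1]^d$ is observed with independent Gaussian noise of arbitrary positive variances. We assume the following, uniformly in $t$:
\begin{enumerate}
\item[(i)] $\Phi_t$ is a diffeomorphism of $\R^d$, and $\Phi_t-\mathrm{id}$ and $\Phi_t^{-1}-\mathrm{id}$ are bounded together with all their derivatives.
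\item[(ii)] $D_t$ is a real pseudo-differential operator of order zero.
\item[(iii)] The covariance of $x_t$ is at most $\kappa Q$, as a quadratic form on $H^{-\sigma}$.
\end{enumerate}
The main example is advection by a smooth flow, followed by damping and diffusion: $D_t=\varrho\,e^{a\Delta}$ with $0\le a\le1$. The bounds in (ii) are then uniform in the diffusivity $a$. For Mat\'ern noise, (iii) holds if the damping $\varrho$ outweighs the stretching by $\Phi_t$ in the norm of the reproducing-kernel space. For constant velocity, any $\varrho\in[0,1)$ will do, with $\kappa=1/(1-\varrho^2)$. On a finite horizon, (iii) always holds, with $\kappa$ depending on the horizon.

The filter in Algorithm \ref{alg:filter} attaches the tree to the moving fluid. It embeds the last $L+1$ states jointly, and so it never approximates a covariance that was itself approximate.

\begin{algorithm}[ht]
\caption{Overlapping HV filter at time $t$}\label{alg:filter}
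1. Set $L=\lceil\kappa\log(4\kappa/\eps)\rceil$ and $t_0=\max(t-L,0)$. Define the window model by running \eqref{eq:ssm} from $x_{t_0}=\kappa^{1/2}w_{t_0}$ if $t_0>0$, and from $w_0$ otherwise.\\
2. Let $\Psi_0=\mathrm{id}$ and $\Psi_j=\Phi_{t_0+1}\circ\dots\circ\Phi_{t_0+j}$. Form the field with components $x_{t_0+j}\circ\Psi_j^{-1}$ and sites $\Psi_j(\bs_i)$, for $0\le j\le t-t_0$.\\
3. Embed this field with stretch $1+\eps/2$, using Theorem \ref{thm:overlap}.\\
4. Apply Algorithm \ref{alg:post} to $\by_{t_0:t}$. Return the parts $\hat\bmu_t$ and $\hat\bP_t$ belonging to time $t$.
\end{algorithm}

\begin{theorem}\label{thm:filter}
Assume (i)--(iii), and let $\eps\in(0,1)$. Let $\bP_t=\var(\bx_t\,|\,\by_{0:t})$ be the exact filtering covariance on the $n$ locations, and let $\bC_t$ be the true error covariance of $\hat\bmu_t$. Then
\[
\bP_t\preceq\bC_t\preceq\hat\bP_t\preceq(1+\eps)\bP_t\qquad\text{for all }t\ge0 .
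\]
The depth is $N\le C_\eps\log^{d+1}(2/h)$. Each time point takes $\order(LnN^3)$ operations and $\order(LnN)$ evaluations of basis functions and flow maps. The constant $C_\eps$ depends only on $\eps$, the constants of the noise field, and the bounds in (i)--(iii).

If $d\ge2$ and $\nu\le1/2$, the same holds for a random disjoint embedding, with the last inequality in expectation.
\end{theorem}

In particular, the error does not accumulate over time, and the guarantee does not deteriorate as the grid is refined, the diffusivity vanishes, or the observations become dense, clustered, or precise.

\section{Conclusions}\label{sec:concl}

Edge effects impose a polynomial cost on every fixed disjoint hierarchy, and randomization removes this cost exactly when $\nu\le1/2$. A thin, smoothly weighted overlap removes it for every smoothness while keeping the exact sparsity properties of HV. It also gives a filter that is near-optimal uniformly in time.

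The results have some limits. The constants are not optimized, and we report no numerical experiments. We count evaluations of the basis functions rather than their cost; they are explicit Fourier integrals for translation-invariant models, but otherwise require applying the evolution to a wavelet. The lower bounds concern the joint guarantee \eqref{eq:eff}, which includes honest variances, and not point prediction alone. Finally, Theorem \ref{thm:filter} is about Algorithm \ref{alg:filter}. It does not cover the recursive filter of \citet{JK2022}, general finite-difference evolution matrices, or nonlinear dynamics.

\appendix

\section{Analytic tools}\label{app:tools}

Fix an integer $q>\max\{\sigma,(d+1)/2\}$. For $\bc\in\R^n$, let $u_\bc$ be the vector-valued measure with mass $c_i$ at site $i$. Because $A$ is an isomorphism,
\begin{equation}\label{eq:norm}
\bc^\top\Sig\bc=\|A^*u_\bc\|_{L^2}^2=\sum_\lambda\langle A\psi_\lambda,u_\bc\rangle^2\asymp\int|\hat u_\bc(\xi)|^2(1+|\xi|)^{-2\sigma}d\xi .
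\end{equation}
By duality, any family of functions $g_j$ satisfies
\begin{equation}\label{eq:dual}
\Big\|\sum_ja_jg_j\Big\|_{H^\sigma}\le b\,\|a\|_2\ \text{ for all }a\quad\Longrightarrow\quad\sum_j\mathbf g_j\mathbf g_j^\top\preceq Cb^2\Sig .
\end{equation}
Let $f_j$ be disjointly supported translates of $f(\cdot/\delta)$, for a fixed smooth bump $f$ and $\delta\le1$. Interpolating between $L^2$ and $H^q$ gives $\|\sum a_jf_j\|_{H^\sigma}\le C\delta^{-\nu}\|a\|_2$. Hence,
\begin{equation}\label{eq:bump}
\Sig\succeq c\,\delta^{2\nu}\sum_j\mathbf f_j\mathbf f_j^\top,\qquad\text{and in particular}\qquad\Sig\succeq c\,h^{2\nu}\bI .
\end{equation}

The following is a standard molecular estimate \citep[cf.][]{Frazier1990}.

\begin{lemma}\label{lem:mol}
Suppose that $|\partial^\beta g_\lambda(\bs)|\le a_\lambda2^{k_\lambda(|\beta|-\nu)}(1+2^{k_\lambda}|\bs-\bs_\lambda|)^{-d-1}$ for $|\beta|\le q$. Then $\|\sum_\lambda g_\lambda\|_{H^\sigma}\le C\|a\|_2$.
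\end{lemma}
\begin{proof}
Let $G_k=\sum_{k_\lambda=k}g_\lambda$ and $A_k^2=\sum_{k_\lambda=k}a_\lambda^2$. The decay factors at scale $k$ have a bounded sum at each point. Cauchy--Schwarz and integration thus give $\|\partial^\beta G_k\|_{L^2}\le C2^{k(|\beta|-\sigma)}A_k$. Equivalently, $\int W_k|\hat G_k|^2\le CA_k^2$ for $W_k(\xi)=2^{2k\sigma}(1+2^{-k}|\xi|)^{2q}$. Since $0<\sigma<q$, we have $\sum_kW_k^{-1}\le C(1+|\xi|)^{-2\sigma}$. The claim follows from $|\sum\hat G_k|^2\le(\sum W_k^{-1})(\sum W_k|\hat G_k|^2)$.
\end{proof}

We also use three known facts.
\begin{enumerate}
\item[(F1)] For $T\ge1/h$, we have $\int_{|\xi|\le T}|\hat u_\bc|^2\le CT^d\|\bc\|_2^2$. To see this, majorize the indicator of the ball by a nonnegative function whose Fourier transform is supported within distance $1/(2T)$ of the origin. All cross terms then vanish.
\item[(F2)] For a bounded convex set $K\subset\R^d$, the average of $|\hat1_K|^2$ over the sphere of radius $|\xi|$ is at most $C_K(1+|\xi|)^{-d-1}$ \citep{BHI2003}.
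\item[(F3)] Orders of pseudo-differential operators add under products and are unchanged by conjugation with a diffeomorphism as in (i), with symbol bounds depending only on those of the factors and the map. Operators of order zero, and compositions with such diffeomorphisms, are bounded on $H^\sigma$ \citep[][Chs.~2--3]{Kumanogo1981}.
\end{enumerate}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:eff}]
Let $\bH$ select the observed sites and $\bH^\sharp$ their copies. Let $\bR$ and $\bR^\sharp$ be the corresponding noise covariances, and let $\bJ_\obs,\bW_\obs$ be the restrictions of $\bJ,\bW$ to the observed sites. We have
\[
\bW\bJ=\bI,\quad\bH^\sharp\bJ=\bJ_\obs\bH,\quad\bW_\obs\bH^\sharp=\bH\bW,\quad\bW_\obs\bR^\sharp\bW_\obs^\top=\bR,\quad\bR^\sharp\succeq\bJ_\obs\bR\bJ_\obs^\top,
\]
the last by Cauchy--Schwarz. With $\bK^\sharp$ the optimal gain in the tree model,
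\[
\hat\bP=\bW\big[(\bI-\bK^\sharp\bH^\sharp)\Sig^\sharp(\bI-\bK^\sharp\bH^\sharp)^\top+\bK^\sharp\bR^\sharp\bK^{\sharp\top}\big]\bW^\top .
\]
The true error is $\bW[(\bI-\bK^\sharp\bH^\sharp)\bJ\bx-\bK^\sharp\bJ_\obs(\by-\bH\bx)]$. Its covariance is the same expression with $\bJ\Sig\bJ^\top$ and $\bJ_\obs\bR\bJ_\obs^\top$ in place of $\Sig^\sharp$ and $\bR^\sharp$. Thus $\bC\preceq\hat\bP$. Also $\bP\preceq\bC$, by optimality of the exact posterior mean.

Now let $\bK$ be the exact gain, which does not depend on the embedding. Within the tree model, with data $\by^\sharp$, one may predict $\bW\bx^\sharp$ by $\bK\bW_\obs\by^\sharp$. This cannot improve on the posterior mean, so
\[
\hat\bP\preceq(\bI-\bK\bH)\bW\Sig^\sharp\bW^\top(\bI-\bK\bH)^\top+\bK\bR\bK^\top .
\]
Taking expectations and using $\alpha\ge1$ gives $\E\hat\bP\preceq\alpha\bP$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basis}]
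We have $\psi_\lambda=2^{kd/2}\psi(2^k(\cdot-\bs_\lambda))$, where $\psi$ ranges over a finite set. Each $\hat\psi$ is smooth and compactly supported, and it vanishes near the origin when $k\ge1$. Substituting into the definition of $A$,
\[
A\psi_\lambda(\bs)=(2\pi)^{-d}\,2^{kd/2}\int e^{i2^k(\bs-\bs_\lambda)\cdot\xi}\,a(\bs,2^k\xi)\,\hat\psi(\xi)\,d\xi .
\]
Integration by parts gives
\begin{equation}\label{eq:decay}
|\partial^\beta A\psi_\lambda(\bs)|+|\partial^\beta\varphi_\lambda(\bs)|\le C2^{k(|\beta|-\nu)}(1+2^k|\bs-\bs_\lambda|)^{-d-2},\qquad|\beta|\le q,
\end{equation}
with $C$ independent of $r$. The difference $A\psi_\lambda-\varphi_\lambda$ vanishes where $2^k|\bs-\bs_\lambda|\le r/2$, so it satisfies the hypothesis of Lemma \ref{lem:mol} with $a_\lambda=C/r$. By \eqref{eq:dual},
\[
\textstyle\sum_\lambda\langle A\psi_\lambda-\varphi_\lambda,u_\bc\rangle^2\le Cr^{-2}\,\bc^\top\Sig\bc .
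\]
For $k>M$, each ball contains at most $p$ sites. Therefore, by \eqref{eq:decay} and \eqref{eq:bump},
\[
\textstyle\sum_{k_\lambda>M}(\bc^\top\bphi_\lambda)^2\le C2^{-2M\nu}\|\bc\|_2^2\le Cr^{-2}\,\bc^\top\Sig\bc .
\]
Finally, $\gamma\bI\preceq(C/r)\Sig$. The result follows from \eqref{eq:norm} and the triangle inequality in $\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:overlap}]
\emph{Variation of the weights.} For fixed $\lambda$, the norm
\[
\textstyle\|g\|_\lambda=\sum_{|\beta|\le q}\rho_\lambda^{|\beta|}\sup_{B_\lambda}|\partial^\beta g|/\beta!
\]
is submultiplicative by the Leibniz rule. For $1\le l\le m_\lambda$, we have $2^l\rho_\lambda/\theta\le2^{l-m_\lambda}r^{-2}$. Hence, $\|\chi_{l,j}-\chi_{l,j}(\bs_\lambda)\|_\lambda\le C_02^l\rho_\lambda/\theta$ for a suitable $C_0$. This norm is zero unless $\chi_{l,j}\not\equiv0$ on $B_\lambda$, which happens for at most $3^d$ values of $j$.

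Put $v_{\lambda\bj}=\pi_{\lambda\bj}-\omega_\bj(\bs_\lambda)\in[0,\pi_{\lambda\bj}]$. Expanding the product that defines $\omega_\bj$, and summing \eqref{eq:pi} factor by factor, we obtain
\begin{equation}\label{eq:var}
\|\omega_\bj-\omega_\bj(\bs_\lambda)\|_\lambda\le v_{\lambda\bj},\qquad
1+\sum_\bj v_{\lambda\bj}=\sum_\bj\pi_{\lambda\bj}\le\prod_{l=1}^{m_\lambda}\big(1+C2^{l-m_\lambda}r^{-2}\big)\le1+Cr^{-2}.
\end{equation}
If $\bs_i\in B_\lambda$ and $\omega_\bb(\bs_i)>0$, then $\pi_{\lambda,\bb|m_\lambda}>0$, so \eqref{eq:model} is well defined.

\emph{Domination.} Let $\bc=(c_{i\bb})$ be indexed by the copies. Let $t_{\lambda\bj}$ be the sum of $c_{i\bb}\varphi_\lambda(i)$ over the copies below $\bj$. By Cauchy--Schwarz and \eqref{eq:var},
\begin{align*}
\var(\bc^\top\bx^\sharp)&=\sum_{\lambda,\bj}\frac{t_{\lambda\bj}^2}{\pi_{\lambda\bj}}+\gamma\sum_{i,\bb}\frac{c_{i\bb}^2}{\omega_\bb(\bs_i)}
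\ \ge\ \sum_\lambda\frac{(\sum_\bj t_{\lambda\bj})^2}{1+Cr^{-2}}+\gamma\sum_i\Big(\sum_\bb c_{i\bb}\Big)^2\\
&\ge(1+Cr^{-2})^{-1}\,\bc^\top\bJ\Sig_0\bJ^\top\bc .
\end{align*}

\emph{Stretch.} The weights of the level-$M$ descendants of $\bj$ sum to $\omega_\bj$. Therefore,
\[
(\bW\bx^\sharp)_i=\Big[\sum_{\lambda,\bj}\omega_\bj(\bs_\lambda)\varphi_\lambda(i)z_{\lambda\bj}+\sum_\bb\omega_\bb(\bs_i)e_{i\bb}\Big]+\sum_{\lambda,\bj}\big(\omega_\bj(\bs_i)-\omega_\bj(\bs_\lambda)\big)\varphi_\lambda(i)z_{\lambda\bj}.
\]
The bracketed vector has covariance at most $\Sig_0$, because $\sum_\bj\omega_\bj(\bs_\lambda)^2/\pi_{\lambda\bj}\le\sum_\bj\omega_\bj(\bs_\lambda)=1$.

The last term has covariance $\sum\mathbf g_{\lambda\bj}\mathbf g_{\lambda\bj}^\top$, where $g_{\lambda\bj}=\pi_{\lambda\bj}^{-1/2}(\omega_\bj-\omega_\bj(\bs_\lambda))\varphi_\lambda$. Take any numbers $b_{\lambda\bj}$. By \eqref{eq:decay}, \eqref{eq:var}, and $\rho_\lambda\ge2^{-k_\lambda}$, the function $\sum_\bj b_{\lambda\bj}g_{\lambda\bj}$ satisfies the hypothesis of Lemma \ref{lem:mol} with
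\[
a_\lambda=C\sum_\bj|b_{\lambda\bj}|\,v_{\lambda\bj}\pi_{\lambda\bj}^{-1/2}\le C\Big(\sum_\bj v_{\lambda\bj}\Big)^{1/2}\Big(\sum_\bj b_{\lambda\bj}^2\Big)^{1/2}\le\frac Cr\Big(\sum_\bj b_{\lambda\bj}^2\Big)^{1/2}.
\]
By \eqref{eq:dual}, this covariance is at most $Cr^{-2}\Sig$. Adding standard deviations and using Proposition \ref{prop:basis} gives $\bW\Sig^\sharp\bW^\top\preceq(1+C/r)\Sig$. After rescaling by $1+C/r$, both inequalities in \eqref{eq:stretch} hold with $\alpha=1+\eps$, provided that $C_1$ is large.

\emph{Size.} A node at level $m\ge1$ holds only indices of scale $m+k_0$ whose balls meet a cube of side $(1+2\theta)2^{-m}$. There are at most $C2^{k_0d}$ of these. The root holds at most $C\sum_{k\le k_0}(2^k+r)^d\le C2^{k_0d}$ indices. Thus $N\le CM(r^3/\theta)^d\le C\eps^{-4d}M^{d+1}$.

At a given point, the expected number of $j$ with $\chi_{l,j}>0$ is at most $(1+2\theta)^d$. The levels are independent, so the expected number of copies is at most $(1+2\theta)^{dM}\le e^{\eps/2}\le1+\eps$.
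\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disjoint}]
\textbf{Part 1.} \emph{Construction.} Take $r=C_1/\eps$. Shift the dyadic cubes by a uniform vector in $[0,1]^d$, and rotate them by a uniform rotation. The resulting cells of side $2^{-m}$, for $0\le m\le M$, form a tree, to which we add a root above level zero.

Let $k_0$ be an integer with $2^{k_0}\ge4r$. Call $\lambda\in\Lambda$ \emph{cut} if $k_\lambda\ge k_0$ and $B_\lambda$ is not contained in a single cell of level $k_\lambda-k_0$.
\begin{itemize}
\item If $\lambda$ is not cut, give $\varphi_\lambda$ a standard normal coefficient. Place it in the smallest cell containing $B_\lambda$, or in the root if there is none.
\item If $\lambda$ is cut, then $B_\lambda$ meets at most $2^d$ cells $K$ of level $k_\lambda-k_0$. Give each piece $\varphi_\lambda1_K$ a coefficient of variance $2^d$, and place it in $K$.
\end{itemize}
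All coefficients are independent. Attach each site, with an independent nugget of variance $\gamma$, below its cell of level $M$. This is a disjoint tree model, and Cauchy--Schwarz gives
\[
\Sig_0\preceq\Sig^\sharp\preceq\Sig_0+2^d\bZ,\qquad\bc^\top\bZ\bc=\sum_{\lambda\text{ cut}}\sum_K\langle\varphi_\lambda1_K,u_\bc\rangle^2 .
\]

\emph{Depth.} An index held by a cell of level $m$ has scale $k\in[m,m+k_0]$, and its ball meets the boundary of a child of that cell. At scale $k$, there are at most $Cr(2^{k-m}+r)^{d-1}$ such indices. The root holds at most $Cr(2^k+r)^{d-1}$ indices of each scale $k<k_0$. Since $d\ge2$,
\begin{equation}\label{eq:depth}
N\le CMr^d2^{k_0(d-1)} .
\end{equation}
For $k_0=M+1$, nothing is cut and $\Sig^\sharp=\Sig_0$, whatever the shift and rotation. Proposition \ref{prop:basis} and rescaling then prove the nonrandom claim.

\emph{Expected effect of one cut.} Fix $\lambda$ with $k=k_\lambda\ge k_0$, and write $\rho=\rho_\lambda$ and $\ell=2^{k_0-k}\ge4\rho$. Condition on the rotation. Independently in each rotated coordinate, $B_\lambda$ is crossed by at most one grid hyperplane, whose position has density $1/\ell$. For a uniformly shifted grid of side $4\rho$, this density is $1/(4\rho)$, and there is no crossing with probability $1/2$. On the event of at least one crossing, the law of the crossings for side $\ell$ is therefore at most $2^{d-1}(4\rho/\ell)$ times their law for side $4\rho$.

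For a uniformly shifted grid of cubes congruent to $K_0$, and a finite scalar measure $u$, Plancherel's theorem gives
\[
\textstyle\E\sum_Ku(K)^2=(2\pi)^{-d}|K_0|^{-1}\int|\hat u|^2|\hat1_{K_0}|^2 .
\]
Apply this to $u=\varphi_\lambda\cdot u_\bc$ with side $4\rho$, and average over rotations using (F2). The expected contribution of $\lambda$ to $\bc^\top\bZ\bc$ is at most
\begin{equation}\label{eq:onecut}
Cr^{d+1}2^{-k_0}\,2^{-kd}\int\big|\widehat{\varphi_\lambda\cdot u_\bc}(\xi)\big|^2(1+2^{-k}|\xi|)^{-d-1}d\xi .
\end{equation}

\emph{Summing over one scale.} By \eqref{eq:decay}, the functions $g_\lambda=2^{k\nu}\varphi_\lambda(2^{-k}\cdot)$ of scale $k$ satisfy $\sum_\lambda|\partial^\beta g_\lambda|^2\le C$ pointwise, for $|\beta|\le q$. Hence, the map $(f_\lambda)\mapsto\sum g_\lambda f_\lambda$ is bounded from $\ell^2(H^o)$ to $H^o$ for $o=0$ and $o=q$. By interpolation, it is bounded for $o=(d+1)/2$. Taking the adjoint, undoing the dilation, and summing \eqref{eq:onecut}, we get
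\[
\E\,\bc^\top\bZ\bc\le Cr^{d+1}2^{-k_0}\sum_{k=k_0}^MI_k,\qquad I_k=2^{-2k\sigma}\int|\hat u_\bc|^2(1+2^{-k}|\xi|)^{-d-1}d\xi .
\]

\emph{Comparison with $\Sig$.} Because $1+|\xi|\le2^k(1+2^{-k}|\xi|)$, we have
\[
2^{-2k\sigma}(1+2^{-k}|\xi|)^{-d-1}\le(1+|\xi|)^{-2\sigma}(1+2^{-k}|\xi|)^{2\nu-1}.
\]
If $\nu\le1/2$, then \eqref{eq:norm} gives $I_k\le C\bc^\top\Sig\bc$.

If $\nu>1/2$, the frequencies $|\xi|\le1/h$ contribute at most $C(1+(2^kh)^{1-2\nu})\bc^\top\Sig\bc$. Applying (F1) on dyadic shells gives $\int_{|\xi|>1/h}|\hat u_\bc|^2|\xi|^{-d-1}\le Ch\|\bc\|_2^2$. The remaining frequencies thus contribute at most $C2^{k(1-2\nu)}h\|\bc\|_2^2$, which is at most $C(2^kh)^{1-2\nu}\bc^\top\Sig\bc$ by \eqref{eq:bump}. In both cases,
\[
\E\bZ\preceq Cr^{d+1}M\,2^{-k_0}\big(1+(2^{k_0}h)^{-(2\nu-1)_+}\big)\Sig .
\]
Let $k_0$ be the least integer with $2^{k_0}\ge4r^{d+2}Mh^{-\zeta}$. Then $\E\bZ\preceq(C/r)\Sig$. Proposition \ref{prop:basis} and rescaling give stretch $1+\eps$, and \eqref{eq:depth} gives the stated depth.

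\medskip
\textbf{Part 2.} Set $\delta=c_1N^{-1/(d-1)}$, for a small constant $c_1\le1/3$. If $\delta<qh$, both bounds follow from $\alpha\ge1$. So assume that $qh\le\delta$, and fix a realization of the embedding.

\emph{A sign symmetry.} Take a deepest vertex whose subtree contains more than $n/2$ sites, and condition on the path from the root to this vertex. If there is no such vertex, use the empty path. The path has at most $N+1$ entries. Given the path, the remaining subtrees are independent, and each contains at most $n/2$ sites. Sites on the path are constant and may be treated as singletons. We can merge these pieces into two groups of at least $n/4$ sites each.

Let $\bT$ be diagonal, with entries $+1$ on one group and $-1$ on the other. Then $\Sig^\sharp=\bF+\bG$, where $\bG\succeq0$ is the conditional covariance, $\bT\bG\bT=\bG$, and $\bF\succeq0$ has rank at most $N+1$. Since $\Sig^\sharp\succeq\Sig$,
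\begin{equation}\label{eq:flip}
\Sig^\sharp\succeq\bG=\bT\bG\bT\succeq\bT\Sig\bT-\bT\bF\bT .
\end{equation}

\emph{Differences across the cut.} At a uniformly chosen site, the sign has variance at least $3/4$. By the Efron--Stein inequality, there is a coordinate direction in which the sign is nonconstant on at least $3h^{1-d}/(4d)$ grid lines. On each such line, some $q$-th difference of the signs is a nonzero integer. Otherwise, the signs would form a polynomial of degree less than $q$ that takes one value at least $q$ times, as the line has at least $3q$ sites. Choose one such difference stencil on each of these lines.

Tile space by cubes of side $\delta$, and assign each stencil to the cube containing its first site. Among the $5^d$ residue classes of cubes modulo 5, keep one with the most stencils. It has at least $c_2h^{1-d}$ of them. Let $\bV$ have these stencils as columns. Cube $j$ holds $n_j\le(2\delta/h)^{d-1}$ of them, because they lie on different parallel lines.

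For each kept cube, let $f_j$ be a bump that equals one on the concentric cube of side $3\delta$ and is supported inside that of side $5\delta$. The vector $\bV^\top\bT\mathbf f_j$ has a nonzero integer entry for each stencil of cube $j$, and it is zero elsewhere. These vectors are therefore orthogonal, with squared norms at least $n_j$. By \eqref{eq:bump}, $\bV^\top\bT\Sig\bT\bV$ dominates a matrix with eigenvalues $c\delta^{2\nu}n_j$. By \eqref{eq:flip} and Weyl's inequality, passing to $\bV^\top\Sig^\sharp\bV\succeq0$ loses at most the $N+1$ largest of them. For small $c_1$, this yields
\begin{equation}\label{eq:trace}
\tr(\bV^\top\Sig^\sharp\bV)\ge c\,\delta^{2\nu}\big(c_2h^{1-d}-(N+1)(2\delta/h)^{d-1}\big)\ge c\,\delta^{2\nu}h^{1-d}.
\end{equation}

\emph{Conclusion.} By \eqref{eq:norm}, the true variance of a $q$-th difference is at most
\[
\textstyle C\int\min(1,h|\xi|)^{2q}(1+|\xi|)^{-2\sigma}d\xi\le Ch^{2\nu}.
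\]
For a nonrandom embedding, $\bV$ has at most $h^{1-d}$ columns, so the left side of \eqref{eq:trace} is at most $C\alpha h^{1-d}h^{2\nu}$. Hence $\alpha\ge c(\delta/h)^{2\nu}$.

For a random embedding, bound the left side by the sum over all axis-parallel $q$-th differences, of which there are at most $dh^{-d}$. This set does not depend on the embedding, so the expectation of the sum is at most $C\alpha h^{-d}h^{2\nu}$. Hence $\alpha\ge c\,h(\delta/h)^{2\nu}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mode}]
Let $F(\bx)=-\sum_i\log g_i(y_i|x_i)+\frac12\|\bx\|^2_{\Sig}$, and let $F^\sharp$ be its analogue for the copies. The inequalities \eqref{eq:stretch} imply $\|\bJ\bx\|^2_{\Sig^\sharp}\le\|\bx\|^2_{\Sig}$ and $\|\bW\bx^\sharp\|^2_{\Sig}\le\alpha\|\bx^\sharp\|^2_{\Sig^\sharp}$. Together with Jensen's inequality and the strong convexity of $F$, they give
\[
F(\hat\bx)-\tfrac12(1-1/\alpha)\|\hat\bx\|_{\Sig}^2\le F^\sharp(\bx^\sharp)\le F^\sharp(\bJ\bx^*)\le F(\bx^*)\le F(\hat\bx)-\tfrac12\|\hat\bx-\bx^*\|_{\Sig}^2 .\qedhere
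\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
\emph{The window field is regular.} Write $w_{t_0+j}=A_0\eta_j$ for independent white noises $\eta_j$. Let $T_jf=f\circ\Psi_j$. The map $S_jf=|\det\nabla\Psi_j|^{1/2}\,T_jf$ is unitary on $L^2$, so the $\tilde\eta_j=S_j^{-1}\eta_j$ are again independent white noises. Since $\Psi_j=\Psi_{j-1}\circ\Phi_{t_0+j}$, the components $X_j=T_j^{-1}x_{t_0+j}$ satisfy
\[
X_j=\tilde D_jX_{j-1}+\tilde A_j\tilde\eta_j,\qquad\tilde D_j=T_j^{-1}D_{t_0+j}T_j,\qquad\tilde A_j=T_j^{-1}A_0S_j,
\]
and $X_0$ is $A_0\tilde\eta_0$ or $\kappa^{1/2}A_0\tilde\eta_0$. By (F3), $\tilde D_j$ has order zero, and $\tilde A_j$ has order $-\sigma$ and is invertible from $L^2$ to $H^\sigma$. The map from $(\tilde\eta_j)$ to $(X_j)$ is thus a matrix operator of order $-\sigma$. Its inverse, given by $\tilde\eta_j=\tilde A_j^{-1}(X_j-\tilde D_jX_{j-1})$ for $j\ge1$, is bounded from $H^\sigma$ to $L^2$.

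The sites $\Psi_j(\bs_i)$ lie in a bounded cube and are $c'h$-separated within each component. All of these bounds depend only on $L$, $\kappa$, $A_0$, and (i)--(ii). After a fixed dilation, Theorems \ref{thm:overlap} and \ref{thm:disjoint} apply with $p\le L+1$. This gives the depth and the cost.

\emph{The window loses little.} Let $F_j,P_j$ be the exact forecast and filtering covariances at time $t_0+j$, as forms on $H^{-\sigma}$. Let $F_j',P_j'$ be those of the window model. They coincide if $t_0=0$. Otherwise, we use a contraction argument of the type in \citet{Bougerol1993}.

By \eqref{eq:ssm} and (iii), $Q\preceq F_j\preceq\kappa Q$. In particular, $F_0'=\kappa Q\preceq\kappa F_0$. Suppose that $F_j'\preceq(1+b)F_j$ for some $b\ge0$. Using the exact gain in the window model shows that $P_j'\preceq(1+b)P_j$. The forecast step then gives
\[
F_{j+1}'\preceq F_{j+1}+b\,(F_{j+1}-Q)\preceq\big(1+b(1-1/\kappa)\big)F_{j+1}.
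\]
By induction, $P_L'\preceq(1+\kappa e^{-L/\kappa})P_L\preceq(1+\eps/4)P_L$.

\emph{Conclusion.} Applying Proposition \ref{prop:eff} to the window model gives
\[
\hat\bP_t\preceq(1+\eps/2)(1+\eps/4)\bP_t\preceq(1+\eps)\bP_t,
\]
in expectation in the random case. By (iii), the joint covariance of the window model dominates that of the true states $x_{t_0},\dots,x_t$. The first inequality in \eqref{eq:stretch} therefore also holds for the true states, and the proof of Proposition \ref{prop:eff} gives $\bC_t\preceq\hat\bP_t$. Finally, $\bP_t\preceq\bC_t$ because $\hat\bmu_t$ is a function of $\by_{0:t}$.
\end{proof}

\end{document}
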